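# Exactness and Conservatism of the Essential Phase in Low-Gain Synchronization of Diverse Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the essential phase $\phi_{\rm ess}$ of a graph Laplacian measures the diversity of agents that a network can synchronize. Wang, Chen and Qiu showed that a uniform low-gain controller synchronizes linear agents if the residues at their persistent modes have phases of modulus less than $\pi/2-\phi_{\rm ess}$. For strongly connected graphs, we ask for the widest phase bounded cone of residues that one stable controller serves at sufficiently low gain. If the agents have at least three outputs, or two outputs and an oscillatory mode, the bound $\pi/2-\phi_{\rm ess}$ is exact on every such graph. In all remaining cases it can be as conservative as possible. We construct large planar graphs of maximum degree three on which the bound is arbitrarily close to $0$ while the true value is arbitrarily close to $\pi/2$. The same gap occurs for any number of outputs under a fixed bound on the condition numbers of the residues. The proof uses a nonquadratic inequality for a hierarchical network with a weak circulation at every scale.

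## 1 Introduction

Synchronizing heterogeneous agents with a uniform controller is a simultaneous stabilization problem. Its difficulty depends both on the differences among the agents and on the directedness of the network.

Wang, Chen and Qiu [1] expressed both factors as angles. Agents are compared through the phases of their residue matrices, and the network is described by the essential phase $\phi_{\rm ess}(L)$ of its Laplacian [2]. On a strongly connected graph, their design handles residues with phases in $[-\alpha,\alpha]$ whenever
$$\alpha+\phi_{\rm ess}(L)<\pi/2. \tag{1}$$
Mao et al. [3] developed this into a trade-off between agent diversity and interaction quality for discrete-time agents with nonlinear transients. Kastendiek et al. [4] obtained phase conditions for more general directed couplings. These conditions are all sufficient ones. To our knowledge, it has not been determined whether the angle that (1) charges to a general graph is really lost.

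The question resembles that of the gap between the structured singular value and its diagonal scaling bound. That bound is exact for at most three full blocks [5] and for operator-valued blocks [6], but its gap is unbounded in general [7]. For phase, Woolcock and Schmid [8] gave a scaling upper bound and an eigenvalue lower bound on a structured phase index. General counterexamples do not settle the matter for Laplacians, because positivity can remove such gaps: the scaling bound for gain is exact for nonnegative matrices [9].

We show that the answer depends on the number $m$ of outputs and on whether the agents have an oscillatory mode. The results are as follows, for strongly connected graphs and low-gain controllers designed for a whole cone.

| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Consensus only | maximal gap | maximal gap | exact |
| Some oscillatory mode | maximal gap | exact | exact |

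"Exact" means that (1) gives the true threshold on every graph, whatever its size (Theorem 1). "Maximal gap" means that on suitable graphs (1) certifies an arbitrarily small angle, although angles arbitrarily close to $\pi/2$ are tolerated (Theorem 2). The top left entry is elementary, since the residues there are positive numbers. The other two gaps require a new stability argument. That argument also gives a maximal gap for every $m$ when the condition numbers of the residues are bounded.

Our graphs have the shape of Laakso graphs [10], with weights chosen to be consistent under Kron reduction [11]. The essential phase is made large by a mechanism known from eddy diffusion: circulation increases effective conductance [12]. We measure this effect by the comparison of nonreversible and symmetrized capacities in [13]. The main work is to show that the effect on stability does not accumulate over the scales. For this we use an induction in the style of the Bellman function method [14].

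Section 2 formulates the problem and Section 3 collects preliminaries. Sections 4 and 5 treat exactness and conservatism, respectively. Section 6 gives an example and Section 7 concludes. Two technical lemmas are proved in the Appendix.

*Notation and graph basics:* The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $t_+=\max\{t,0\}$. A graph on $n\ge2$ nodes with weights $a_{il}\ge0$ has Laplacian $(Lx)_i=\sum_l a_{il}(x_i-x_l)$. We use this formula also for $x_i\in\mathbb C^m$, writing $L$ for $L\otimes I_m$. The graph is balanced if $\mathbf 1^TL=0$. All graphs are strongly connected. Thus the $n\times n$ matrix $L$ has a simple zero eigenvalue, and its other eigenvalues have positive real parts.

## 2 Problem Formulation

Let $\Omega=-\Omega$ be a nonempty finite subset of $\mathbb R$. The agents have $m\times m$ transfer matrices
$$P_i(s)=\sum_{\omega\in\Omega}\frac{M_{\omega i}}{s-j\omega}+\Delta_i(s),\qquad i=1,\dots,n.$$
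The residues are nonsingular and satisfy $M_{-\omega,i}=\bar M_{\omega i}$, and $\Delta_i\in\mathcal{RH}_\infty$ is strictly proper. In particular, residues at $\omega=0$ are real. The case $\Omega=\{0\}$ is the consensus problem. The protocol is
$$u_i(s)=\gamma\, C(s)\sum_l a_{il}\big(y_l(s)-y_i(s)\big),$$
with $C\in\mathcal{RH}_\infty^{m\times m}$ and $\gamma>0$. All realizations are stabilizable and detectable. The network synchronizes if $y_i(t)-y_l(t)\to0$ for all $i,l$ and all initial states.

For $0\le\alpha<\pi/2$, the matrices with phases in $[-\alpha,\alpha]$ form the convex cone
$$\mathcal S_\alpha=\{M:\ \xi^*M\xi\ne0\text{ and }|\angle\,\xi^*M\xi|\le\alpha\text{ for all complex }\xi\neq0\}.$$
It is invariant under congruence, inversion and complex conjugation.

We say that $C$ *tolerates* $\alpha$ if every family of agents with all residues in $\mathcal S_\alpha$ synchronizes for all sufficiently small $\gamma$. The threshold on $\gamma$ may depend on the family. The *phase tolerance* of the network is
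$$\tau(L,m,\Omega)=\sup\{\alpha\in[0,\pi/2):\ \text{some }C\text{ tolerates }\alpha\}.$$
The design in [1, Theorem 4] gives $\tau\ge\pi/2-\phi_{\rm ess}(L)$. We ask how far this can be improved.

Here $C$ is chosen for the cone. An upper bound on $\tau$ does not exclude a controller tailored to one particular family of agents.

## 3 Essential Phase and Low-Gain Synchronization

### 3.1 Essential phase of a Laplacian

Let $v>0$ satisfy $v^TL=0$, and let $V=\operatorname{diag}\{v\}$. By [2, Lemma 7.3], $\phi_{\rm ess}(L)$ is the least $\phi\in[0,\pi/2)$ such that
$$|\operatorname{Im}z^*VLz|\le\tan\phi\,\operatorname{Re}z^*VLz\qquad\text{for all }z\in\mathbb C^n.$$
Replacing $L$ by $VL$ and $P_i$ by $P_i/v_i$ changes neither $\phi_{\rm ess}$ nor $\tau$. From now on, $L$ is therefore balanced.

Write $L=L_s+S$, with $L_s$ symmetric and $S$ skew-symmetric, and put
$$E(x)=\operatorname{Re}x^*Lx,\qquad J(x)=\operatorname{Im}x^*Lx=\operatorname{Im}x^*Sx.$$
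Let $\phi=\phi_{\rm ess}(L)$. On $\mathbf 1^\perp$, the matrix $L_s$ is positive definite and the skew-symmetric matrix $L_s^{-1/2}SL_s^{-1/2}$ has norm $\tan\phi$. Hence, for all $x$ and all $u,v\in\mathbb R^n$,
$$|J(x)|\le\sin\phi\,|x^*Lx|,\qquad \cos^2\phi\,(v^TLu)^2\le E(u)E(v). \tag{2}$$
If $\phi>0$, there is a nonzero $z\perp\mathbf 1$ with $Sz=j\tan\phi\,L_sz$. Since $z^TSz=0$, it satisfies
$$z^*Lz\ne0,\qquad \angle\, z^*Lz=\phi,\qquad z^TLz=0. \tag{3}$$

### 3.2 Low-gain synchronization

Call $\operatorname{diag}\{M_i\}(L\otimes I_m)$ *synchronizing* if it has $(n-1)m$ eigenvalues with positive real parts. Put
$$R_\omega=\operatorname{diag}\{M_{\omega i}C(j\omega)\}(L\otimes I_m).$$
Part (a) of the next lemma is the low-gain principle used in [1].

**Lemma 1.** *(a) If every $R_\omega$ is synchronizing, the network synchronizes for all small $\gamma$.*

*(b) If some $R_\omega$ has an eigenvalue with negative real part, or if $C(j\omega)$ is singular for some $\omega\in\Omega$, the network fails to synchronize for all small $\gamma$.*

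**Proof.** The closed-loop characteristic polynomial is
$$\chi_0(s)\det\big(I+\gamma\operatorname{diag}\{P_i(s)C(s)\}(L\otimes I_m)\big).$$
The open-loop polynomial $\chi_0$ has a root of multiplicity $nm$ at each $j\omega$, $\omega\in\Omega$, and its other roots are stable. Substitute $s=j\omega+\gamma\mu$ and divide by $\gamma^{nm}$. As $\gamma\to0$, the result converges locally uniformly to a nonzero multiple of $\det(\mu I+R_\omega)$. The $nm$ poles near $j\omega$ are therefore $j\omega-\gamma\lambda+o(\gamma)$, where $\lambda$ runs through the eigenvalues of $R_\omega$.

The free motions $y_1=\dots=y_n=e^{j\omega t}\xi$, $\xi\in\mathbb C^m$, account for $m$ poles at $j\omega$. In case (a), all other poles are stable.

An eigenvalue with $\operatorname{Re}\lambda<0$ gives an exponentially growing mode. Its outputs are not all equal, since it would then be an open-loop mode. Finally, suppose $C(j\omega)\xi=0$ with $\xi\ne0$. Take $y_1=e^{j\omega t}\xi$ and $y_i=0$ for $i>1$, with the controllers in sinusoidal steady state. Then $u=0$, so this is a solution that does not synchronize. ∎

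**Lemma 2.** *Let $\mathcal M$ be a convex set of matrices with positive definite Hermitian parts, with $I\in\mathcal M$. Suppose that*
$$q=Lx,\qquad M_iq_i=j\nu x_i\quad(i=1,\dots,n) \tag{4}$$
*has no solution with $x\ne0$, $\nu\in\mathbb R\setminus\{0\}$ and $M_i\in\mathcal M$. Then $\operatorname{diag}\{M_i\}(L\otimes I_m)$ is synchronizing for all $M_i\in\mathcal M$.*

**Proof.** Consider the induced map on the quotient by $\mathbf 1\otimes\mathbb C^m$. It is nonsingular. Indeed, if $M_iq_i=\xi$ for all $i$, then $\sum_iq_i^*M_iq_i=(\sum_iq_i)^*\xi=0$, so $q=0$ and $x$ is constant. By hypothesis it has no other imaginary eigenvalue. Deform each $M_i$ linearly to $I$. No eigenvalue crosses the imaginary axis, and at the end all of them have positive real parts. ∎

For a solution of (4) as in the lemma, $x_i^*q_i=(j/\nu)\,q_i^*M_i^*q_i$. Thus, if all $M_i\in\mathcal S_\alpha$,
$$|J(x)|=\frac1{|\nu|}\sum_i\operatorname{Re}q_i^*M_iq_i\ \ge\ \cos\alpha\sum_i|x_i^*q_i|\ >0. \tag{5}$$
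This contradicts (2) when $\cos\alpha>\sin\phi$. Taking $C=I$, we recover $\tau\ge\pi/2-\phi_{\rm ess}(L)$.

## 4 Exactness of the Essential Phase

We first record an interpolation property of the cone.

**Lemma 3.** *Let $U,W$ be $m\times r$ matrices with $U^*W\in\mathcal S_\alpha$. Then $MU=W$ for some $M\in\mathcal S_\alpha$. If $U$ and $W$ are real, $M$ can be chosen real.*

**Proof.** Let the columns of $Z$ be a basis of $\ker W^*$, real in the real case. Since $W^*U$ is invertible, so is $X=[U\ \ Z]$. Take $M=X^{-*}\operatorname{diag}\{U^*W,I\}X^{-1}$. Then $M\in\mathcal S_\alpha$ and $X^*MU=X^*W$. ∎

**Theorem 1.** *Suppose that $m\ge3$, or that $m=2$ and $\Omega\ne\{0\}$. Then, for every strongly connected graph,*
$$\tau(L,m,\Omega)=\pi/2-\phi_{\rm ess}(L).$$

**Proof.** Only the upper bound remains, and we may assume $\phi=\phi_{\rm ess}(L)>0$. Fix $\alpha\in(\pi/2-\phi,\pi/2)$ and a controller $C$. Choose $\omega\in\Omega$, nonzero if possible, and put $K=C(j\omega)$. By Lemma 1(b), we may assume that $K$ is nonsingular.

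We find $M_i\in\mathcal S_\alpha$, real if $\omega=0$, such that $R=\operatorname{diag}\{M_iK\}(L\otimes I_m)$ has an eigenvalue with negative real part. This suffices: use the residues $M_i,\bar M_i$ at $\pm j\omega$, identity residues elsewhere, and $\Delta_i=0$.

*Case 1: $\omega\ne0$ and $m\ge2$.* Choose $\zeta$ with $b=\zeta^*K\zeta\ne0$, and $\xi\ne0$ with $\xi^*K\zeta=0$. Take $z$ from (3) and set $\beta=b\,z^*Lz/n$. After replacing $z$ by $\bar z$ if necessary, the principal argument satisfies $|\angle\beta|\ge\phi$. Since $\phi+\alpha>\pi/2$, there is a $\lambda$ with
$$\operatorname{Re}\lambda<0,\qquad |\angle(\lambda\bar\beta)|<\alpha.$$
For small $t>0$ and vectors $w_i\in\mathbb C^m$ to be chosen, put
$$x_i=\xi+tz_i\zeta+t^2w_i,\qquad p_i=K(Lx)_i.$$
The first-order term of $x_i^*p_i$ vanishes, and
$$x_i^*p_i=t^2\big[b\,\bar z_i(Lz)_i+\xi^*K(Lw)_i\big]+O(t^3). \tag{6}$$
The vectors $(Lw)_i$ can be prescribed arbitrarily subject to having zero sum, and $\xi^*K\ne0$. We can therefore choose $w$ so that every bracket in (6) equals the average $\beta$.

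Then $p_i^*(\lambda x_i)=t^2\lambda\bar\beta+O(t^3)$. For small $t$, Lemma 3 gives $M_i\in\mathcal S_\alpha$ with $M_ip_i=\lambda x_i$. That is, $Rx=\lambda x$.

*Case 2: $\omega=0$ and $m\ge3$.* Now $K$ is real. If it is skew-symmetric, take $M_i=I+tK$ with $t>0$ small. Then $M_i\in\mathcal S_\alpha$ and $\operatorname{tr}R=t\operatorname{tr}L\operatorname{tr}K^2<0$, which suffices.

Otherwise, $\zeta$ in Case 1 can be chosen real. As $m\ge3$, we can take $\xi=\xi_1+j\xi_2$, where $\xi_1,\xi_2$ are real, linearly independent and orthogonal to $K\zeta$. In addition to (6), we have
$$x_i^Tp_i=t^2\big[b\,z_i(Lz)_i+\xi^TK(Lw)_i\big]+O(t^3). \tag{7}$$
The brackets in (7) have average zero by (3). The rows $\xi^*K$ and $\xi^TK$ are linearly independent. Hence one choice of $w$ makes all brackets in (6) equal to $\beta$ and all brackets in (7) equal to zero. It follows that
$$[\,p_i\ \ \bar p_i\,]^*[\,\lambda x_i\ \ \overline{\lambda x_i}\,]=t^2\operatorname{diag}\{\lambda\bar\beta,\bar\lambda\beta\}+O(t^3),$$
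which lies in $\mathcal S_\alpha$ for small $t$. This matrix is congruent to $U_i^TW_i$, where
$$U_i=[\operatorname{Re}p_i\ \ \operatorname{Im}p_i],\qquad W_i=[\operatorname{Re}(\lambda x_i)\ \ \operatorname{Im}(\lambda x_i)].$$
Lemma 3 gives real $M_i\in\mathcal S_\alpha$ with $M_ip_i=\lambda x_i$. ∎

**Remark 1.** The essential phase describes the sum $z^*Lz$, whereas a destabilizing family needs a phase condition at each node. The proof uses spare output directions to spread the sum evenly over the nodes. One spare direction suffices for complex residues and two suffice for real residues. The next section shows that neither number can be reduced.

## 5 Conservatism of the Essential Phase

### 5.1 A hierarchical network

A *link* $(i,l)$ with *strength* $c$ and *flow* $f$, where $|f|<c$, is the pair of edges with $a_{il}=c+f$ and $a_{li}=c-f$. Its Laplacian is
$$\begin{bmatrix}c+f&-c-f\\-c+f&c-f\end{bmatrix}. \tag{8}$$
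A graph made of links is balanced exactly when flow is conserved at each node. In that case $E(x)=\sum c\,|x_i-x_l|^2$, summed over the links.

Fix $0<\epsilon\le1/10$. Given a link with $|f|\le2\epsilon c$, define
$$\hat c=c\,\frac{9c^2-5f^2}{3c^2+f^2},\qquad g=\frac{\hat c}{1+\epsilon^2},\qquad \sigma=\sqrt{\epsilon^2g^2-f^2/4}.$$
Then $2c\le g\le\hat c\le3c$, so $\sigma$ is real. Also $g=3c(1+O(\epsilon^2))$.

Label the link $(0,5)$. Its *cell* has four new nodes $1,2,3,4$ and the following six links, called its *children*.

| Links | Strength | Flow |
|---|---|---|
| $(0,1),\ (4,5)$ | $3c$ | $f$ |
| $(1,2),\ (2,4)$ | $g$ | $f/2+\sigma$ |
| $(1,3),\ (3,4)$ | $g$ | $f/2-\sigma$ |

Since $|f/2\pm\sigma|\le\sqrt2\,\epsilon g$, the children satisfy the same bound on flow relative to strength.

Let $\mathbb G_0$ be a single link with $c=1$ and $f=0$. Obtain $\mathbb G_{k+1}$ by replacing every link of $\mathbb G_k$ with its cell. Denote the Laplacian of $\mathbb G_k$ by $L_k$.

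By induction, $\mathbb G_k$ is balanced, strongly connected and planar. At most three links meet at a node, and their strengths differ by a factor of at most $3/2$. For $k\ge1$ there are at most $6^k$ nodes.

**Lemma 4.** *(a) The Schur complement of the Laplacian of a cell onto $\{0,5\}$ is (8).*

*(b) For every $N$, $\cos^2\phi_{\rm ess}(L_N)\le(1+\epsilon^2/3)^{-N}$.*

**Proof.** (a) Consider two consecutive links with strengths $c_1,c_2$ and a common flow $f$. Eliminating the middle node leaves a link with flow $f$ and strength $(c_1c_2+f^2)/(c_1+c_2)$. Parallel links add.

Eliminating nodes $2,3$ thus leaves a link $(1,4)$ with flow $f$ and strength $g+(f^2/4+\sigma^2)/g=\hat c$. Eliminating nodes $1,4$ then leaves flow $f$ and strength
$$\frac{9c^2\hat c+f^2(6c+\hat c)}{9c^2+6c\hat c+f^2}=c.$$

(b) Assign the values $1,0$ to the nodes of $\mathbb G_0$, and extend them level by level in two ways.

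Define $u$ by requiring $(L_{k+1}u)_i=0$ at the new nodes. By (a), $L_Nu$ equals $1,-1$ at the two original nodes and vanishes elsewhere.

Define $v$ by minimizing $E$ in each cell. With its strengths regarded as conductances, a cell has effective resistance
$$\frac2{3c}+\frac1g\ge\frac{1+\epsilon^2/3}{c}.$$
Hence $E(v)\le(1+\epsilon^2/3)^{-N}$. Since $E(u)=v^TL_Nu=1$, the claim follows from (2). ∎

### 5.2 Synchronization on the hierarchical network

By Lemma 4, the best constant in the quadratic inequality $|J|\le\text{const}\cdot E$ grows exponentially with $N$. The following two inequalities have small constants for every $N$. Their proofs are in the Appendix.

**Lemma 5.** *There are absolute constants $\epsilon_0\in(0,1/10]$ and $\kappa_1$ such that, for $0<\epsilon\le\epsilon_0$, all $N,m$, and all $x_i\in\mathbb C^m$,*
$$|\operatorname{Im}x^*L_Nx|\le\kappa_1\epsilon\sum_i|x_i|\,|q_i|,\qquad q=L_Nx.$$

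**Lemma 6.** *There is an absolute constant $\kappa_2$ such that, for $0<\epsilon\le\epsilon_0$, all $N$, and all $x_i\in\mathbb C^2$,*
$$|\operatorname{Im}x^*L_Nx|\le\kappa_2\epsilon\sum_i\big(|x_i^*q_i|+|x_i^Tq_i|\big),\qquad q=L_Nx.$$

Put $\kappa=\max\{\kappa_1,2\kappa_2\}$.

**Theorem 2.** *Let $0<\epsilon\le\epsilon_0$ and $N\ge1$. Consider agents on $\mathbb G_N$ and a controller $C$ such that all products $M_{\omega i}C(j\omega)$ lie in $\mathcal S_\alpha$. The network synchronizes for all sufficiently small $\gamma$ in each of the following cases:*

*(a) $m=1$ and $\cos\alpha>\kappa\epsilon$;*

*(b) $m=2$, $\Omega=\{0\}$ and $\cos\alpha>\kappa\epsilon$;*

*(c) $m$ is arbitrary, the products have condition numbers at most $\varrho$, and $\cos^2\alpha>\kappa\epsilon\sqrt\varrho$.*

**Proof.** By Lemmas 1 and 2, it suffices to exclude a solution of (4) over a suitable convex set $\mathcal M$ containing the products.

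(a) Take $\mathcal M=\mathcal S_\alpha$. For scalars, $|x_i^*q_i|=|x_i||q_i|$, so (5) contradicts Lemma 5.

(b) Let $\mathcal M$ consist of the real matrices in $\mathcal S_\alpha$. The symmetric part of $M_i$ is real and positive definite. The Cauchy–Schwarz inequality therefore gives
$$|\nu|\,|x_i^Tq_i|=|q_i^TM_iq_i|\le\operatorname{Re}q_i^*M_iq_i.$$
With (5), this yields $\sum_i(|x_i^*q_i|+|x_i^Tq_i|)\le2|J(x)|/\cos\alpha$. Since $J(x)\ne0$, this contradicts Lemma 6.

(c) Let $M\in\mathcal S_\alpha$ have Hermitian part $H$. Then $M=H^{1/2}(I+jZ)H^{1/2}$, with $Z$ Hermitian and $\|Z\|\le\tan\alpha$. Hence
$$\cos^2\alpha\,|M\xi|^2\le\|M\|\operatorname{Re}\xi^*M\xi.$$
Apply the same inequality to $M^{-1}$ at the vector $M\xi$, and multiply the two. If $\|M\|\|M^{-1}\|\le\varrho$, we obtain
$$\operatorname{Re}\xi^*M\xi\ge\varrho^{-1/2}\cos^2\alpha\,|\xi||M\xi|\qquad\text{for all }\xi. \tag{9}$$
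Let $\mathcal M$ consist of the matrices in $\mathcal S_\alpha$ that satisfy (9). It contains $I$ and is convex by the triangle inequality. For a solution of (4), the equality in (5) gives
$$|J(x)|\ge\varrho^{-1/2}\cos^2\alpha\sum_i|x_i||q_i|>0,$$
which contradicts Lemma 5. ∎

**Corollary 1.** *For every $\eta\in(0,1/2)$ there is a balanced, strongly connected planar graph of maximum degree three, with at most $\exp(O(\eta^{-2}\log\eta^{-1}))$ nodes, such that*
$$\pi/2-\phi_{\rm ess}(L)<\eta\qquad\text{and}\qquad\tau(L,m,\Omega)>\pi/2-\eta$$
*both for $m=1$ with any $\Omega$, and for $m=2$ with $\Omega=\{0\}$. Hence $\tau=\pi/2-\phi_{\rm ess}$ holds for all strongly connected graphs if and only if $m$ and $\Omega$ are as in Theorem 1.*

**Proof.** Take $\epsilon=\min\{\epsilon_0,\sin\eta/(2\kappa)\}$ and the least $N$ with $(1+\epsilon^2/3)^{-N}<\sin^2\eta$. Apply Lemma 4(b), and Theorem 2 with $C=I$. ∎

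For a fixed $\varrho$, a smaller choice of $\epsilon$ in Theorem 2(c) gives the same gap for every $m$. On these graphs, the destabilizing residues of Theorem 1 must therefore be ill-conditioned, unless their phases are close to $\pm\pi/2$.

**Remark 2.** Let $D$ be positive diagonal and $DL_Nx=\lambda x$ with $x\ne0$. Lemma 5 gives $|\operatorname{Im}\lambda|\le\kappa_1\epsilon|\lambda|$. Thus every positive diagonal scaling of a Laplacian can have nearly real spectrum while its essential phase is nearly $\pi/2$. This contrasts with the essential gain of a nonnegative matrix, which equals its spectral radius.

## 6 An Example

Choose $\epsilon\le\epsilon_0$ with $\kappa\epsilon<\cos89^\circ$, and then $N$ with $\phi_{\rm ess}(L_N)>89^\circ$. On $\mathbb G_N$, consider the integrators
$$\dot y_i=M_i\sum_l a_{il}(y_l-y_i),\qquad y_i\in\mathbb R^m.$$
A common gain only rescales time here, so no low-gain restriction is involved.

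For $m=2$, Theorem 2(b) gives consensus for all real matrices $M_i$ with phases in $[-89^\circ,89^\circ]$, whatever their sizes and condition numbers. For $m=3$, the proof of Theorem 1 gives real matrices with phases in $[-1^\circ,1^\circ]$ for which the same network diverges exponentially.

## 7 Conclusions

We determined when the essential phase gives the exact low-gain phase tolerance of every strongly connected network. It does so precisely for agents with at least three outputs, or with two outputs and an oscillatory mode. In the remaining cases, and for residues with bounded condition numbers, it can underestimate the tolerated angle by almost $\pi/2$.

The graphs exhibiting the gap are very large, and we have not shown that such sizes are necessary. We also have not treated the follower components of graphs that only have a spanning tree. Their diagonal blocks are nonsingular, so the averaging argument of Theorem 1 does not apply to them.

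## Appendix: Two Technical Lemmas

All constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on $\epsilon$, $N$, $m$ or $x$.

### A.1 Proof of Lemma 5

Fix $x$ on $\mathbb G_N$ and restrict it to the nodes of each $\mathbb G_k$. Write $x^*L_kx=E_k+jJ_k$. We construct a nondecreasing sequence $F_k$ whose increments control those of $J_k/\epsilon$.

Fix $k<N$, and put $q=L_kx$ and $q^+=L_{k+1}x$. For a link $e$ of $\mathbb G_k$ with strength $c_e$, use the labels of its cell and define
$$\delta_e=|x_0-x_5|,\qquad d_e=\frac1{c_e}\sum_{i=1}^4|q_i^+|.$$
We drop the subscript $e$ when working in one cell. Set
$$D_k=\sum_ec_ed_e^2,\qquad W_k=\sum_ec_ed_e(d_e+\delta_e).$$

*Step 1: identities in one cell.* Partition the Laplacian $B$ of the cell according to $\partial=\{0,5\}$ and $I=\{1,2,3,4\}$. Then $B_{II}=c(T+O(\epsilon))$, where
$$T=3\begin{bmatrix}3&-1&-1&0\\-1&2&0&-1\\-1&0&2&-1\\0&-1&-1&3\end{bmatrix}$$
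is positive definite and $\|T\|\le15$. Define
$$\Pi=-B_{II}^{-1}B_{I\partial},\qquad\tilde\Pi=-(B_{\partial I}B_{II}^{-1})^T.$$
The rows and the interior columns of $B$ sum to zero, so both matrices have row sums one. The $i$th row of each is $(1-t_i,t_i)+O(\epsilon)$, where $(t_1,\dots,t_4)=(\frac13,\frac12,\frac12,\frac23)$. In particular, their entries are positive for small $\epsilon$.

Let $B_e$ be the matrix (8). Lemma 4(a) gives
$$x_I=\Pi x_\partial+B_{II}^{-1}q_I^+,\qquad (Bx)_\partial=B_ex_\partial-\tilde\Pi^Tq_I^+. \tag{10}$$
The first identity implies
$$x_i=(1-t_i)x_0+t_ix_5+O(\epsilon\delta+d),\qquad i\in I. \tag{11}$$
Together, the two identities give
$$\begin{aligned}x^*Bx-x_\partial^*B_ex_\partial&=\big(B_{II}^{-1}q_I^++(\Pi-\tilde\Pi)x_\partial\big)^*q_I^+\\&=c^{-1}(q_I^+)^*T^{-1}q_I^++O\big(\epsilon\, c\,d(d+\delta)\big),\end{aligned}$$
because $\Pi-\tilde\Pi$ is $O(\epsilon)$ and annihilates constants. The main term is real and at least $cd^2/60$. Summing over the cells, we obtain
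$$|J_{k+1}-J_k|=O(\epsilon W_k),\qquad E_{k+1}-E_k\ge D_k/60-O(\epsilon W_k). \tag{12}$$

*Step 2: the functional.* For a node $l$ of $\mathbb G_k$, let
$$\delta_l=\max_{e\ni l}\delta_e,\qquad w_l=(|x_l|-2\delta_l)_+.$$
For a link $e$, let
$$r_e=\max\{|x_0|,|x_5|\},\qquad \mu_e=\max\{r_e,\delta_e\},\qquad h_e=c_e\delta_e^3/\mu_e,$$
with $h_e=0$ if $\delta_e=0$. Define
$$A_k=\sum_lw_l|q_l|,\qquad H_k=\sum_eh_e.$$
Note that $0\le H_k\le E_k$. We claim that, for small $\epsilon$ and an absolute constant $\kappa_0>0$,
$$(A_{k+1}-H_{k+1})-(A_k-H_k)\ge\tfrac12W_k-\kappa_0D_k. \tag{13}$$

Write $w^+,\delta^+$ for the node quantities at level $k+1$. By (10), for each node $l$ of $\mathbb G_k$,
$$q_l=q_l^++\sum_{e\ni l}\ \sum_{i\in I(e)}\tilde\Pi_{il}\,q_i^+.$$
Since $\tilde\Pi$ is row stochastic, the left side of (13) is at least
$$\sum_{l\in\mathbb G_k}(w_l^+-w_l)|q_l^+|+\sum_e\Theta_e, \tag{14}$$
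where
$$\Theta_e=\sum_{i\in I}\big(w_i^+-\max\{w_0,w_5\}\big)|q_i^+|+h_e-\sum_{e'\text{ child of }e}h_{e'}.$$
Call $e$ *straight* if $d_e<\theta\delta_e$, and *bent* otherwise. The absolute constant $\theta\le1/10$ is fixed in Step 3, and we require $\epsilon\le\theta$.

*Step 3: straight links.* First consider the ideal configuration in which $x_i=(1-t_i)x_0+t_ix_5$ and all children have strength $3c$. The quantities $c_{e'}\delta_{e'}^2$ then sum to $c\delta^2$, and each of the two end children contributes one third.

Each child is a subsegment of $[x_0,x_5]$, so $r_{e'}\ge r-\delta+\delta_{e'}$. Hence $\mu_{e'}-\delta_{e'}\ge\mu-\delta\ge0$, and therefore
$$\delta_{e'}/\mu_{e'}\le\delta/\mu.$$
The end child at an endpoint of norm $r$ has $\mu_{e'}\ge r\ge\mu/2$ and $\delta_{e'}=\delta/3$. For this child, $\delta_{e'}/\mu_{e'}\le\frac23\delta/\mu$. Thus $\sum h_{e'}\le\frac89h_e$ in the ideal configuration.

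The ideal values of $\delta_{e'}$ and $\mu_{e'}$ are at least $\delta/6$. By (11), the actual values differ from them by $O(\theta\delta)$. The actual strengths are at most $3c$. We can therefore fix $\theta$ so that every straight link satisfies
$$\sum h_{e'}\le\tfrac9{10}h_e,\qquad\delta_{e'}\le\tfrac38\delta,\qquad|x_i-x_0|,\ |x_i-x_5|\le\tfrac34\delta\quad(i\in I). \tag{15}$$
In particular, $w_i^+\ge r-\frac32\delta$ for $i\in I$. There are two cases.

- If $r\ge2\delta$, then $\max\{w_0,w_5\}\le r-2\delta$, so $\Theta_e\ge\frac12c\,d\delta$.
- If $r<2\delta$, then $w_0=w_5=0$ and $h_e\ge c\delta^2/2$, so $\Theta_e\ge c\delta^2/20\ge\frac12c\,d\delta$.

*Step 4: bent links.* Here $\delta=O(d)$. By (11), all differences of $x$ within the cell are $O(d)$. Hence $w_i^+\ge\max\{w_0,w_5\}-O(d)$ for $i\in I$, and $\sum h_{e'}=O(cd^2)$. As $c\,d\delta=O(cd^2)$, we obtain
$$\Theta_e\ge\tfrac12c\,d\delta-O(cd^2).$$

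*Step 5: old nodes.* A term in the first sum of (14) can be negative only if $\delta_l^+>\delta_l$. In that case, let $e$ be the parent of a child at $l$ that attains $\delta_l^+$. By (15), $e$ is bent, so $\delta_l^+=O(d_e)$.

We have $w_l-w_l^+\le2\delta_l^+$. Also $|q_l^+|=O(c_e\delta_l^+)$, because at most three links meet at $l$ and their strengths are comparable. The term is thus at least $-O(c_ed_e^2)$. Each $e$ is used in this way at most twice. Steps 3–5 prove (13).

*Step 6: summation.* Put $\Lambda=1+60\kappa_0$ and $F_k=A_k-H_k+\Lambda E_k$. By (12) and (13),
$$F_{k+1}-F_k\ge\big(\tfrac12-O(\epsilon)\big)W_k\ge\tfrac14W_k$$
once $\epsilon_0$ is small enough. Moreover, $F_0\ge0$, $J_0=0$, and
$$F_N\le A_N+\Lambda E_N\le(1+\Lambda)\sum_i|x_i|\,|(L_Nx)_i|.$$
Therefore $|J_N|=O(\epsilon)\sum_kW_k=O(\epsilon)F_N$, which proves the lemma. ∎

### A.2 Proof of Lemma 6

We apply Lemma 5 to nonlinear functions of $x$. Write $L=L_N$, and put
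$$c_{il}=\tfrac12(a_{il}+a_{li}),\qquad f_{il}=\tfrac12(a_{il}-a_{li}),\qquad\Gamma_i(x)=\sum_lc_{il}|x_i-x_l|^2.$$
Then $(Sx)_i=\sum_lf_{il}(x_i-x_l)$, $|f_{il}|\le2\epsilon c_{il}$, and $\sum_i\Gamma_i(x)=2E(x)$.

*Step 1: a chain rule.* Let $\Phi$ be a complex-valued function on a real Euclidean space. Suppose that, at each $p$ with $\Phi(p)\ne0$, it has a real derivative $\mathrm d\Phi_p$ satisfying
$$|\Phi(p)|\,\big|\Phi(p+\zeta)-\Phi(p)-\mathrm d\Phi_p(\zeta)\big|=O(|\zeta|^2)\qquad\text{for all }\zeta. \tag{16}$$
Put $z_i=\Phi(x_i)$. Summing (16) over the neighbours of a node with $z_i\ne0$ gives
$$\begin{aligned}|z_i|\,\big|(Lz)_i-\mathrm d\Phi_{x_i}((Lx)_i)\big|&=O(\Gamma_i(x)),\\|z_i|\,\big|(Sz)_i-\mathrm d\Phi_{x_i}((Sx)_i)\big|&=O(\epsilon\,\Gamma_i(x)).\end{aligned} \tag{17}$$
Lemma 5 applied to $z$ now yields
$$\Big|\sum_{z_i\ne0}\operatorname{Im}\bar z_i\,\mathrm d\Phi_{x_i}((Sx)_i)\Big|=O(\epsilon)\sum_{z_i\ne0}\Big(|z_i|\,|\mathrm d\Phi_{x_i}((Lx)_i)|+\Gamma_i(x)\Big). \tag{18}$$

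*Step 2: a weighted estimate.* We claim that, for $u,v\in\mathbb R^n$,
$$|v^TSu|=O(\epsilon)\Big(\sum_i|v_i|\big(|(Lu)_i|+|(Lv)_i|\big)+E(u)+E(v)\Big). \tag{19}$$
Fix a smooth real function $\chi$, supported in $[1,2]$, with $\int\chi(t)^2t^{-2}\,dt=1$. For $r>0$, define on $\mathbb R^2$
$$\Phi_r(a,b)=r\,\chi(b/r)\,e^{ja/r}.$$
This function is $O(r)$, its first derivatives are $O(1)$, and its second derivatives are $O(1/r)$. It therefore satisfies (16). Applying (18) to the pairs $(u_i,v_i)$ gives
$$\Big|\sum_ir\chi(v_i/r)^2(Su)_i\Big|=O(\epsilon)\sum_{i:\ r\le v_i\le2r}\Big(v_i\big(|(Lu)_i|+|(Lv)_i|\big)+\Gamma_i(u)+\Gamma_i(v)\Big).$$
Integrate with respect to $dr/r$. On the left, $\int_0^\infty\chi(v_i/r)^2dr=(v_i)_+$. On the right, each node with $v_i>0$ receives the weight $\log2$. This bounds $(v_+)^TSu$. The same argument for $-v$ proves (19).

*Step 3: splitting the form.* Let $x_i\in\mathbb C^2$ and $q=Lx$, and let $\Xi=\sum_i(|x_i^*q_i|+|x_i^Tq_i|)$. Note that $E(x)\le\Xi$.

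Make the unitary change of coordinates $(p_1,p_2)\mapsto(p_1+jp_2,\,p_1-jp_2)/\sqrt2$ at every node. It preserves $E$, $J$ and $p^*\zeta$. The form $p^T\zeta$ becomes $[p,\zeta]=p_2\zeta_1+p_1\zeta_2$. Define
$$\Phi(p)=\frac{\sqrt2\,p_1p_2}{|p|},\qquad\Psi(p)=\frac{|p_1|^2-|p_2|^2}{|p|^2}\begin{bmatrix}p_1\\-p_2\end{bmatrix},$$
with both equal to zero at $p=0$.

These functions are positively homogeneous of degree one and smooth away from zero, so they are Lipschitz. Their first-order remainders at $p\ne0$ are $O(|\zeta|^2/|p|)$. This follows from Taylor's theorem if $|\zeta|\le|p|/2$, and from the Lipschitz bound otherwise. Thus $\Phi$ and the real coordinates of $\Psi$ satisfy (16).

For $p\ne0$,
$$\mathrm d\Phi_p(\zeta)=\frac{\sqrt2\,[p,\zeta]}{|p|}-\Phi(p)\frac{\operatorname{Re}p^*\zeta}{|p|^2}.$$
Comparing the coefficients of $\operatorname{Im}\bar p_1\zeta_1$ and $\operatorname{Im}\bar p_2\zeta_2$ gives
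$$\operatorname{Im}p^*\zeta=\operatorname{Im}\overline{\Phi(p)}\,\mathrm d\Phi_p(\zeta)+\operatorname{Im}\Psi(p)^*\zeta. \tag{20}$$
We also have
$$|\Phi(p)|\,|\mathrm d\Phi_p(\zeta)|+|\Psi(p)|\,|\zeta|=O\big(|p^*\zeta|+|[p,\zeta]|\big). \tag{21}$$
For the first term, use $|\Phi(p)|\le|p|/\sqrt2$. For the second, the linear map $\zeta\mapsto(p^*\zeta,[p,\zeta])$ has determinant $|p_1|^2-|p_2|^2$ and norm at most $\sqrt2|p|$. Its least singular value is therefore at least $|\Psi(p)|/\sqrt2$.

*Step 4: conclusion.* Sum (20) with $p=x_i$ and $\zeta=(Sx)_i$ over the nodes with $x_i\ne0$. The left side is $J(x)$. By (18) and (21), the contribution of $\Phi$ is $O(\epsilon\,\Xi)$.

The contribution of $\Psi$ is a sum of four terms $\pm v^TSu$, where $u$ is a real coordinate of $x$ and $v$ is a real coordinate of $\Psi(x)$. Since $\Psi$ is Lipschitz, $E(u)+E(v)=O(E(x))$. By (17),
$$|v_i|\big(|(Lu)_i|+|(Lv)_i|\big)=O\big(|\Psi(x_i)|\,|q_i|+\Gamma_i(x)\big).$$
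Now (19) and (21) show that each of the four terms is $O(\epsilon\,\Xi)$. Hence $|J(x)|=O(\epsilon\,\Xi)$. ∎
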